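# Confidence Weighted Multitask Learning Revisited: Corrected Bounds with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhao, Zhou, and Gao (2019) state per-task regret and mistake bounds for confidence weighted multitask learning and its active variants. These bounds are false as printed, so they cannot be proved at full strength. One round of data refutes all three theorems, and a larger example shows that no change of constants repairs them. We prove corrected bounds for the unmodified hinge-loss algorithms. Once the task weights are stacked, the local and global updates form a single gradient step preconditioned by the joint covariance of the tasks. One telescoping inequality then gives all three bounds, including the deduction for aggressive updates. For a single task, under a step condition met by the original experimental parameters, only the logarithmic term of the mistake bounds changes.

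## Introduction

Online multitask learning treats several classification streams together, so that a label received for one task can improve the others. Yang et al. (2019), henceforth YZZG, model each task weight as the sum of a shared Gaussian vector and a private one. They propose a fully supervised algorithm, CWMT, and an active algorithm, ACWMT.

Their main result, Theorem 3, asserts that for every task $k$ and every $\mu\in\mathbb R^d$, ACWMT satisfies

$$
\begin{aligned}
\mathbb E[M^k]\le{}&\sum_{t=1}^T\ell_t^k(\mu)+\frac{\lambda}{4h\epsilon}\log(1+KT)\\
&+\frac{\epsilon}{h}\,\mathbb E\Big[D_k(h\mu)^2\operatorname{Tr}\big((A_T+B_T^k)^{-1}\big)\Big]-\mathbb E[V^k].
\end{aligned}\tag{1}
$$

Here $M^k$ counts mistakes, $V^k$ counts updates after correct predictions, and $D_k(u)=\max_t\|w_t^k-u\|$. Their Theorem 2 asserts (1) without the last term for a conservative active learner. Their Theorem 1 bounds the regret of CWMT by the two middle terms with $h=1$.

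**None of these three statements holds.** The logarithmic term is too small, and the regret includes rounds on which CWMT does not learn. Most seriously, other tasks can move the shared vector against task $k$, and (1) does not account for this.

We first prove corrected versions, numbered as in YZZG, and then give the counterexamples. The corrections replace the marginal covariance by the joint covariance and $\log(1+KT)$ by a log-determinant, which is counted twice for ACWMT. Regret is measured on mistake rounds. No lemma of YZZG is used.

## Related Work

The decomposition into shared and private weights goes back to Evgeniou and Pontil (2004). Cavallanti, Cesa-Bianchi, and Gentile (2010) analyze online multitask classifiers by stacking their weights and coupling them through an interaction matrix. Cesa-Bianchi et al. (2022) extend this to mirror descent. We use the same device with a matrix that varies over time.

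Querying with probability $h/(h+|\text{margin}|)$, and comparing against $h\mu$, are due to Cesa-Bianchi, Gentile, and Zaniboni (2006). The closest single-task method is the second-order active learner of Hao et al. (2016). Orabona, Crammer, and Cesa-Bianchi (2015) prove mistake bounds that benefit from aggressive updates, using Fenchel duality.

Our two estimates are also standard. The log-determinant argument appears in (Cesa-Bianchi, Conconi, and Gentile 2005; Hazan, Agarwal, and Kale 2007), and the diameter-times-trace argument in (Duchi, Hazan, and Singer 2011). Our contribution is the reduction of the YZZG algorithms to these estimates, together with the counterexamples. The proofs of YZZG are in a supplement that we have not seen, so we make no line-by-line comparison with them.

## Algorithm

We recall the algorithms and then analyze the supervised and active settings in turn.

### Problem Setting

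Fix examples $(x_t^k,y_t^k)\in\mathbb R^d\times\{\pm1\}$ for $t\le T$ and $k\le K$, with hinge losses $\ell_t^k(w)=\max(0,1-y_t^k\,w\cdot x_t^k)$. Fix $\epsilon,\lambda,h>0$, and put

$$\eta=\frac1{2\epsilon},\qquad \varphi(a)=\frac{a}{1+a/\lambda}.$$

Task $k$ has weight $w_t^k=p_t+q_t^k$. Initially $p_0=q_0^k=0$ and $A_0=B_0^k=I$. In round $t$, define

$$
\begin{aligned}
\Delta_t^k&=w_{t-1}^k\cdot x_t^k, &
C_t^k&=\varphi(x_t^{k\top}A_{t-1}x_t^k)+\varphi(x_t^{k\top}B_{t-1}^kx_t^k),\\
\Theta_t^k&=|\Delta_t^k|-\frac{C_t^k}{4\epsilon}, &
\pi_t^k&=\frac{h}{h+\max(0,\Theta_t^k)}.
\end{aligned}
$$

A trial $(t,k)$ is a *mistake* if $y_t^k\Delta_t^k\le0$. It is *aggressive* if $y_t^k\Delta_t^k>0$ and $\Theta_t^k\le0$. The three learners differ only in when they update:

- CWMT updates on every mistake.
- The conservative active learner queries with probability $\pi_t^k$ and updates on queried mistakes.
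- ACWMT does the same and also updates on aggressive trials, where $\pi_t^k=1$.

Let $Z_t^k\in\{0,1\}$ indicate an update, and let $s_t^k=Z_t^ky_t^kx_t^k$. The recursions are

$$
\begin{aligned}
(B_t^k)^{-1}&=(B_{t-1}^k)^{-1}+\tfrac1\lambda s_t^ks_t^{k\top}, &
q_t^k&=q_{t-1}^k+g_t^kB_t^ks_t^k,\\
A_t^{-1}&=A_{t-1}^{-1}+\tfrac1\lambda\sum_k x_t^kx_t^{k\top}, &
p_t&=p_{t-1}+\eta A_t\sum_k s_t^k,
\end{aligned}
$$

where

$$g_t^k=\min\left\{\eta,\ \frac{\ell_t^k(w_{t-1}^k)}{x_t^{k\top}B_t^kx_t^k}\right\}.$$

A zero instance changes nothing. Everything below also holds if the sum defining $A_t^{-1}$ is restricted to the tasks that update.

Until Proposition 1, which removes it, we assume the step condition

$$\epsilon\ge\varphi(\|x_t^k\|^2)\quad\text{for all }t,k.\tag{2}$$

It holds for arbitrary data when $\epsilon\ge\lambda$, as in the experiments of YZZG ($\epsilon=\lambda=100$). It also holds when $\epsilon\ge1$ and $\|x_t^k\|\le1$.

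By the Sherman–Morrison formula and (2), every update has $x_t^{k\top}B_t^kx_t^k=\varphi(x_t^{k\top}B_{t-1}^kx_t^k)\le\epsilon$. It also has $y_t^k\Delta_t^k\le C_t^k/(4\epsilon)\le\frac12$. Hence $g_t^k=\eta$.

### Confidence Weighted Multitask Learning

Stack the vectors $w_t^k$ and $s_t^k$ into $w_t,s_t\in\mathbb R^{Kd}$. The joint covariance of the task weights is

$$\Gamma_t=\mathbf 1\mathbf 1^\top\otimes A_t+\operatorname{diag}(B_t^1,\dots,B_t^K).$$

The recursions give

$$w_t=w_{t-1}+\eta\,\Gamma_ts_t,\qquad 0\prec\Gamma_t\preceq\Gamma_{t-1}.\tag{3}$$

Put $\Lambda_t=-\sum_k\log(\det A_t\det B_t^k)$ and $D(u)=\max_{0\le t\le T}\|w_t-u\|$. The two terms in our bounds are

$$F=\frac{\lambda}{4\epsilon}\Lambda_T,\qquad G(u)=\epsilon\,D(u)^2\operatorname{Tr}(\Gamma_T^{-1}).$$

**Lemma 1.** *Both $\sum_ts_t^\top\Gamma_ts_t$ and $\sum_{t,k}Z_t^kC_t^k$ are at most $4\epsilon F$.*

*Proof.* If $P,P'\succ0$ and $P'^{-1}\succeq P^{-1}+xx^\top/\lambda$, then

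$$x^\top P'x\le\varphi(x^\top Px)\le\lambda\log\frac{\det P}{\det P'}.\tag{4}$$

By monotonicity, it suffices to check this when $P'^{-1}=P^{-1}+xx^\top/\lambda$. With $r=x^\top Px/\lambda$, the first two expressions then equal $\lambda r/(1+r)$, and the third equals $\lambda\log(1+r)$.

Let $\bar s_t=K^{-1/2}\sum_ks_t^k$, so that

$$s_t^\top\Gamma_ts_t=\sum_k\big(\bar s_t^\top A_t\bar s_t+s_t^{k\top}B_t^ks_t^k\big).$$

Cauchy–Schwarz gives $\bar s_t\bar s_t^\top\preceq\sum_ks_t^ks_t^{k\top}$. Thus (4) applies to $(A_{t-1},A_t)$ with $x=\bar s_t$ or $x=s_t^k$, and to $(B_{t-1}^k,B_t^k)$ with $x=s_t^k$. Round $t$ therefore contributes at most $\lambda(\Lambda_t-\Lambda_{t-1})$ to either sum, and $\Lambda_0=0$. □

**Lemma 2.** *On every run, and for every $u\in\mathbb R^{Kd}$,*

$$\sum_ts_t\cdot(u-w_{t-1})\le F+G(u).$$

*Proof.* Write $v_t=w_t-u$ and $\|v\|_t^2=v^\top\Gamma_t^{-1}v$, and let

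$$\Phi_t=D(u)^2\operatorname{Tr}(\Gamma_t^{-1})-\|v_t\|_t^2.$$

For every $H\succeq0$ and every $t$, we have $v_t^\top Hv_t\le D(u)^2\operatorname{Tr}H$. Taking $H=\Gamma_0^{-1}$ gives $\Phi_0\ge0$. Taking $H=\Gamma_t^{-1}-\Gamma_{t-1}^{-1}$ and expanding the square by (3) gives

$$
\epsilon(\Phi_t-\Phi_{t-1})\ge\epsilon\big(\|v_{t-1}\|_t^2-\|v_t\|_t^2\big)
=s_t\cdot(u-w_{t-1})-\frac{s_t^\top\Gamma_ts_t}{4\epsilon}.
$$

Sum over $t$, and use Lemma 1 and $\epsilon\Phi_T\le G(u)$. □

Let $M=\sum_kM^k$ and $V=\sum_kV^k$. For comparators $\mu=(\mu^1,\dots,\mu^K)$, let $L(\mu)=\sum_{t,k}Z_t^k\ell_t^k(\mu^k)$. This is at most their total hinge loss.

**Theorem 1.** *For every $\mu\in\mathbb R^{Kd}$, CWMT satisfies*

$$M\le\sum_{t,k}Z_t^k\ell_t^k(w_{t-1}^k)\le L(\mu)+F+G(\mu).$$

*Proof.* On a mistake, $1\le\ell_t^k(w_{t-1}^k)\le\ell_t^k(\mu^k)+s_t^k\cdot(\mu^k-w_{t-1}^k)$. Sum and apply Lemma 2. □

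### Active Confidence Weighted Multitask Learning

The two active learners share one proof.

**Theorem 2.** *For every $\mu\in\mathbb R^{Kd}$, the conservative active learner satisfies*

$$\mathbb E[M]\le\mathbb E[L(\mu)]+\tfrac1h\,\mathbb E[F+G(h\mu)].$$

**Theorem 3.** *For every $\mu\in\mathbb R^{Kd}$, ACWMT satisfies*

$$\mathbb E[M]\le\mathbb E[L(\mu)]+\tfrac1h\,\mathbb E[2F+G(h\mu)]-\mathbb E[V].$$

*Its expected number of updates is*

$$\mathbb E\Big[\#\{(t,k):\Theta_t^k\le0\}+\sum_{\text{mistakes with }\Theta_t^k>0}\pi_t^k\Big].$$

*Proof of Theorems 2 and 3.* Since $y_t^k\mu^k\cdot x_t^k\ge1-\ell_t^k(\mu^k)$, Lemma 2 with $u=h\mu$ gives

$$\sum_{t,k}Z_t^k\,(h-y_t^k\Delta_t^k)\le hL(\mu)+F+G(h\mu).$$

The earlier rounds determine $\Delta_t^k$, $\pi_t^k$ and whether $(t,k)$ is a mistake. Conditionally on them, a mistake contributes $\pi_t^k(h+|\Delta_t^k|)\ge h$ in expectation to the left side, because $\Theta_t^k\le|\Delta_t^k|$. This proves Theorem 2.

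For ACWMT, each aggressive trial contributes at least $h-C_t^k/(4\epsilon)$ as well. By Lemma 1, these contributions total at least $hV-F$, which proves the bound in Theorem 3. The update count follows by summing the conditional update probabilities. □

**Discussion:** Suppose $\|x_t^k\|\le1$. The arithmetic–geometric mean inequality for eigenvalues gives $\Lambda_T\le2Kd\log(1+KT/(\lambda d))$. For $K=1$ we have $\Gamma_t=A_t+B_t^1$, so Theorem 3 yields (1) with only its logarithmic term changed, to

$$\frac{\lambda d}{h\epsilon}\log\Big(1+\frac{T}{\lambda d}\Big).$$

For general $K$, we have $\operatorname{Tr}(\Gamma_T^{-1})\le\sum_k\operatorname{Tr}((B_T^k)^{-1})\le K(d+T/\lambda)$. Take $T\ge K$, $\epsilon=1$ and $\lambda=\sqrt{KT}$, with $d$ and $h$ fixed. If the distances $D_k$ stay bounded, as the rate in YZZG also presumes, then expected mistakes exceed the comparator loss by $O(\sqrt{KT}\log(1+KT))$ per task on average. Their $\sqrt{KT}$ rate thus survives for the average task, up to a logarithm.

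**Remark:** Each theorem also bounds an individual task $k$. Set $\mu^j=0$ for all $j\ne k$. Task $j$ then contributes its number of updates to $L(\mu)$. This is at most $M^j$, or $M^j+V^j$ for ACWMT, and so it cancels. The mistake bounds therefore hold with $M$, $V$ and $L$ restricted to task $k$, while $F$ and $G$ remain joint quantities.

**Clipped Steps** Without (2), the local step $g_t^k$ can be smaller than $\eta$. This costs one further term.

**Proposition 1.** *For arbitrary data and all $\epsilon,\lambda,h>0$, Lemma 2 and Theorems 1–3 hold with $G$ replaced by $G+4F\sqrt G$.*

*Proof.* Condition (2) was used only for the equality in (3). In general,

$$v_t+e_t=v_{t-1}+\eta\Gamma_ts_t,\qquad e_t^k=(\eta-g_t^k)B_t^ks_t^k.$$

We have $\|v_t\|_t^2\le\|v_t+e_t\|_t^2+2\|v_t\|_t\|e_t\|_t$ and $\epsilon\|v_t\|_t^2\le G$. The bound of Lemma 2 therefore increases by at most $2\sqrt{\epsilon G}\sum_t\|e_t\|_t$.

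If $e_t^k\ne0$, then

$$1<y_t^k\Delta_t^k+\eta\,x_t^{k\top}B_t^kx_t^k\le\frac{3C_t^k}{4\epsilon},$$

so $C_t^k>\epsilon$. Since $\Gamma_t\succeq\operatorname{diag}(B_t^1,\dots,B_t^K)$, Lemma 1 gives

$$\sum_t\|e_t\|_t\le\eta\sum_{e_t^k\ne0}\sqrt{C_t^k}\le\frac{\eta}{\sqrt\epsilon}\sum_{t,k}Z_t^kC_t^k\le\frac{2F}{\sqrt\epsilon}.\qquad\square$$

## Counterexamples

All examples use fixed sequences that satisfy $\|x_t^k\|\le1$ and (2). All labels are $+1$. If an implementation predicts $+1$ at margin zero, negate every instance and label.

### One Round

Take $K=T=d=h=1$, $x_1^1=\mu=1$, $\lambda=\frac13$ and $\epsilon=\frac14$. Each learner makes one mistake and updates with probability one. Then $A_1=B_1^1=\frac14$, $g_1^1=\eta=2$ and $p_1=q_1^1=\frac12$.

The comparator has zero loss, so the regret and the mistake count both equal $1$. Also $V^1=0$ and $D_1(\mu)\le1$. All three theorems of YZZG would give

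$$1\le\tfrac13\log2+\tfrac12,$$

which is false. Their squared-hinge step also equals $2$ here, so that variant fails too.

### Regret Between Mistakes

Take $K=d=1$, $\epsilon=\lambda=100$, and $x_t^1=\mu=1$ for all $t$. CWMT updates once, to $w_1=1/101$, and never errs again. Its hinge regret is at least $100T/101$, whereas the claimed bound is at most $\frac14\log(1+T)+101$. This is why our Theorem 1 counts only mistake rounds.

### Interference Between Tasks

The next result shows that (1) can fail by a term linear in $T$, whatever constants multiply its two middle terms.

**Proposition 2.** *Fix any $\epsilon,\lambda,h,\gamma>0$. For all large $T$, there are a sequence with $d=2$ and $K=T^5+1$, and a vector $\mu$, for which each of the three learners satisfies*

$$
\mathbb E[M^1]\ge\sum_t\ell_t^1(\mu)+\gamma\log(1+KT)+\gamma\,\mathbb E\Big[D_1(h\mu)^2\operatorname{Tr}\big((A_T+B_T^1)^{-1}\big)\Big]+\Omega(T).
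$$

*Proof.* The other tasks will undo, through $p_t$, everything that task 1 learns. Implied constants depend only on the four fixed parameters. Put

$$n=T^4,\qquad c^2=\frac{\min(\lambda,1)}{4T},\qquad b_t=\frac1{1+tc^2/\lambda}\in[\tfrac45,1],\qquad\sigma_t=\sum_{i\le t}b_i.$$

Task 1 always receives $(c,0)$. The remaining tasks form $T$ groups of size $n$. Each member of group $t$ receives $\xi_t/n$ in round $t$ and $0$ in every other round, where

$$\xi_1=(-\tfrac52c,\,-1),\qquad\xi_t=(-2c,\,2(-1)^t)\quad(t\ge2).$$

Condition (2) holds for large $T$. With $\bar A_t=\operatorname{diag}(b_t,1)$, define reference values for $t\ge1$ by

$$
\bar q_t=\eta(c\sigma_t,0),\qquad
\bar p_t=\eta\sum_{i\le t}\bar A_i\big((c,0)+\xi_i\big)=\eta\big(-c(\sigma_t+b_1/2),\,(-1)^t\big).
$$

Since $c^2T\le\frac14$, these satisfy

$$
\bar p_t+\bar q_t=\eta\big(-cb_1/2,\,(-1)^t\big),\qquad
-2\eta\le\xi_{t+1}\cdot\bar p_t\le-\tfrac32\eta\quad(t<T).\tag{5}
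$$

Generate the queries from independent uniform variables on $[0,1]$, querying when the variable is at most $\pi_t^k$. Call a member of group $t$ *unlucky* if its variable in round $t$ exceeds $h/(h+3\eta/n)$, and *lucky* otherwise. The expected number of unlucky tasks is at most $3\eta T/h$. By Markov's inequality, the event $\mathcal E$ that at most $T^3$ tasks are unlucky has probability $1-O(T^{-2})$.

We claim that on $\mathcal E$, in every round $t$, task 1 and all lucky members of group $t$ err and update. This holds in round 1, where all margins vanish.

Suppose it holds through round $t$. Then $B_t^1=\bar A_t$ and $q_t^1=\bar q_t$. For $i\le t$, the matrix $A_i^{-1}-\bar A_i^{-1}$ is a sum of at most $nT$ terms of norm $O(n^{-2})$. Since $A_i,\bar A_i\preceq I$, it follows that $\|A_i-\bar A_i\|=O(T/n)$. Summing these errors over the rounds, and allowing $O(1/n)$ for each unlucky task, gives

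$$\|p_t-\bar p_t\|=O(T^2/n+T^3/n)=O(1/T)=o(c),$$

uniformly in $t$.

Members of group $t+1$ still have zero local weight. By (5), their margins lie in $[-3\eta/n,0)$, so they err and the lucky ones update. For task 1,

$$\Delta_{t+1}^1=-\eta c^2\big(b_1/2+o(1)\big),\qquad\frac{C_{t+1}^1}{4\epsilon}=\eta c^2\big(b_{t+1}+o(1)\big).$$

As $\frac25\le b_1/2\le\frac12$ and $b_{t+1}\ge\frac45$, task 1 errs with $\Theta_{t+1}^1<0$ and updates. This proves the claim, and hence $\mathbb E[M^1]\ge T-O(1/T)$.

Now take $\mu=(\theta/c,0)$ with $0<\theta<1$. Its loss on task 1 is $(1-\theta)T$. The quantity $\max_t\|w_t^1\|$ is $O(1)$ on $\mathcal E$. It is $O(T)$ on every run, because each round moves $w_t^1$ by $O(1)$. Therefore

$$\mathbb E[D_1(h\mu)^2]\le2h^2\theta^2/c^2+O(1).$$

On every run, $\operatorname{Tr}((A_T+B_T^1)^{-1})\le\operatorname{Tr}((B_T^1)^{-1})\le\frac94$. Thus $\mathbb E[M^1]$ exceeds the first three terms on the right of the proposition by at least

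$$\Big(\theta-\frac{18\gamma h^2\theta^2}{\min(\lambda,1)}\Big)T-O(\log T).$$

A sufficiently small constant $\theta$ completes the proof. □

In this example $d$, $\log\det A_T^{-1}$ and $\log\det(B_T^1)^{-1}$ are all bounded. Inserting a dimension factor or these two log-determinants into (1) would therefore not repair it.

## Conclusion

The three printed bounds for CWMT and its active variants are false. For the hinge-loss updates, corrected bounds follow from identity (3), one determinant estimate and one telescoping sum. The argument needs no duality, no separate potentials for the two memories, and no division of mistakes into deterministic and stochastic queries. It retains the term $-\mathbb E[V]$ that motivates aggressive updating. We do not claim that the dependence on $K$ and $d$, or the factor $2$ in Theorem 3, is optimal, and we prove no upper bound for the squared-hinge step.
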